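# Efficient Multiclass Learning Needs a Margin: A Sharp Threshold for the Distance Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online classification of adversarial queries in the $d$-dimensional unit ball, where the label is given by the nearest of $k$ hidden centers and a prediction costs the distance from the query to the predicted region. Guruganesh, Liu, Schneider and Wang gave efficient margin-independent algorithms for a surrogate of this loss and asked about the distance itself. We show that for the distance, margin-independent learning is possible but computationally intractable. Assuming quasi-polynomial hardness of Learning with Errors, every polynomial-time learner can be forced to pay $1-\delta$ per round, for any fixed $\delta>0$ and any polynomial number of rounds. The constant $1$ is optimal, and the nearest-centroid rule attains it. When the queries have margin $\gamma$, we show that the classical $O(kd\log(1/\gamma))$ halving bound is nearly the best that an efficient learner can achieve. Our main tool is a gap amplification theorem for polyhedra. It also gives a sharp computational threshold for PAC learning polyhedra with a Euclidean margin.

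## 1 Introduction

In online multiclass classification, a learner sees query points one at a time, predicts a label for each, and is then shown the correct label. The classical guarantees for linear and nearest neighbor classifiers count mistakes, and they require a *margin*: every query must stay away from the decision boundary. Without one, an adversary can binary search toward the boundary and force mistakes forever.

Guruganesh, Liu, Schneider and Wang [GLSW21] proposed a way to drop this requirement. They charge a prediction by how far the query would have to move for the prediction to become correct, so that mistakes near the boundary are cheap. We call this the *distance loss*. For a single hyperplane, they gave an efficient algorithm with total distance loss $O(d\log d)$, whatever the number of rounds $T$.

For nearest neighbor partitions with $k$ centers, they obtained a $T$-independent bound of $O(k^2d\log d)$ for a different quantity: the gap between the query's similarity to the best center and to the predicted one. This *score loss* can be arbitrarily smaller than the distance loss. Their final appendix asks whether good guarantees are possible for the distance loss itself.

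If running time is ignored, the answer is yes. Recent methods for learning from demonstrations [JLB+25, Dew26], combined with a counting argument, give total distance loss $\mathrm{poly}(k,d)$ (see Appendix B). This paper determines what *efficient* algorithms can do. In the worst case, they can do no better than predicting the label whose past queries have the nearest mean.

### 1.1 Our Results

Our lower bounds are conditional on Assumption 2.1. That assumption holds if Learning with Errors (LWE) has no $n^{O(\log n/\log\log n)}$-time algorithm. It also holds if $(\log n)$-juntas cannot be PAC learned in polynomial time. Either hypothesis is enough.

#### 1.1.1 Learning Nearest Neighbor Partitions

The nearest-centroid rule has total distance loss at most $T+O(k\log T)$ (Theorem 5.2). Our main result says that even its leading constant cannot be improved.

**Theorem 1.1** (Restatement of Corollary 4.4(a)). *Suppose Assumption 2.1 holds. Fix $\delta>0$ and an integer $c\ge1$, and let $k=d$ and $T=d^c$. For every efficient learner and infinitely many $d$, there is a nearest neighbor partition and a sequence of $T$ queries on which the expected total distance loss exceeds $(1-\delta)T$.*

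Over long polynomial horizons, the optimal loss per round is therefore $1$ for efficient learners and $0$ for unrestricted ones. In particular, no efficient learner has total loss $\mathrm{poly}(k,d)\,T^{1-\Omega(1)}$. The theorem allows randomized and improper learners, and the queries are fixed in advance. Our centers are unit vectors, so it applies equally to multiclass linear classifiers.

The proof has two parts. First, we make the feedback uninformative. A small block of each query settles the label by binary search, so that the labels can be random. Separately, we confine each region to a polyhedral cone of our choice. A learner with small distance loss must then work out which cone contains the query, which amounts to learning an intersection of halfspaces.

Second, we must make a wrong answer expensive. Known hard instances of that problem only come with a vanishing gap between the negative examples and the polyhedron. We amplify this gap to almost the radius of the ball (Theorem 3.1).

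#### 1.1.2 Learning Polyhedra with a Euclidean Margin

The amplification has a consequence outside online learning. Say that a distribution on the unit ball has *Euclidean margin* $\rho$ for a polyhedron $P$ if every point of its support lies either in $P$ or at distance at least $\rho$ from $P$.

**Theorem 1.2** (Restatement of Theorem 5.3). *For every constant $\rho>1$, polyhedra with $k$ facets in $\mathbb R^d$ are PAC learnable with Euclidean margin $\rho$ in polynomial time. Under Assumption 2.1, this fails for every constant $\rho<1$, even for improper learners.*

In contrast, if each negative example violates some *single facet* by a constant, the problem can be solved in polynomial time, however small the constant is [GK19, GKKN21]. In our instances the distance is produced by many facets together.

### 1.2 Margins and the Optimality of Halving

If all queries have margin $\gamma$, efficient halving algorithms make $O(kd\log(1/\gamma))$ mistakes, which also bounds their distance loss (see [MT94, BV04] and [GLSW21, Section 1.2]). One might hope that the distance loss at least allows a milder dependence on $\gamma$. It does not.

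**Theorem 1.3** (Restatement of Corollary 4.4(b)). *Suppose Assumption 2.1 holds, and fix $\delta,\alpha\in(0,1)$. Let $k$, $T$ and $\log(1/\gamma)$ be efficiently computable and polynomially bounded in $d$, with $k\ge d^{\Omega(1)}$ and $\gamma\le(kd)^{-8}$. For every efficient learner and infinitely many $d$, some instance with margin $\gamma$ forces expected total distance loss more than*
$$(1-\delta)\,\min\{T,\ k^{1-\alpha}d\log(1/\gamma)\}.$$

In this range, the better of nearest centroid and halving is thus within a factor $O(k^\alpha)$ of every efficient learner, for every $\alpha>0$. Our construction needs $k$ to grow, and we leave the case of constant $k\ge3$ open.

**Related work.** The score loss for inner-product similarity is a special case of online inverse linear optimization, where efficient algorithms now achieve regret linear in the dimension [CGG+26]. Our results show that this tractability does not extend to the distance loss. Joshi et al. [JLB+25] and Dewasurendra [Dew26] give horizon-independent bounds for general reward classes, using algorithms that enumerate the class or its covers. Blum [Blu94] separated efficient PAC learning from efficient mistake-bound learning with a class built from one-way functions. The class here is a standard one, and it is PAC learnable by linear programming.

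Klivans and Sherstov [KS09] proved lattice-based hardness of learning intersections of halfspaces. Tiegel [Tie24] reduced the number of halfspaces needed, and Vardi [Var26] obtained hardness for juntas and decision trees from subexponential LWE. On the algorithmic side, Gottlieb et al. [GKKN21] showed that a Euclidean margin implies a facet margin when the polyhedron contains a comparably large ball. Patel and Vempala [PV26] give a subexponential algorithm for small facet margins, and note that the two notions can differ for degenerate bodies. We know of no earlier hardness result for improper learning at constant Euclidean margin.

The analysis of our amplification borrows the coordinate-by-coordinate argument of the sum-check protocol [LFKN92]. It was suggested by interactive proofs with space-bounded public-coin verifiers [FL93, GKR15].

## 2 Model

**Notation.** We write $B_d$ for the Euclidean unit ball and $\mathrm{dist}(q,R)=\inf_{x\in R}\|q-x\|$. The vectors $e_1,e_2,\dots$ are standard basis vectors, and $\log$ has base $2$.

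### 2.1 Online Learning with the Distance Loss

An *instance* consists of distinct centers $c_1,\dots,c_k\in B_d$, queries $q_1,\dots,q_T\in B_d$, and labels $y_t$ with $q_t\in R_{y_t}$, where
$$R_i=\{x\in\mathbb R^d:\ \|x-c_i\|\le\|x-c_j\|\text{ for all }j\}.$$
In round $t$ the learner sees $q_t$, predicts $I_t\in[k]$, and then sees $y_t$. It pays $\mathrm{dist}(q_t,R_{I_t})$, which is not revealed. Since $c_i\in R_i$, each round costs at most $2$.

The instance has *margin* $\gamma$ if $\|q_t-c_j\|^2-\|q_t-c_{y_t}\|^2\ge2\gamma$ for all $t$ and all $j\ne y_t$. This keeps every query at distance at least $\gamma/2$ from all other regions. When the centers are unit vectors, the nearest center is the one with the largest *score* $\langle q_t,c_i\rangle$, and the margin condition reads $\langle q_t,c_{y_t}-c_j\rangle\ge\gamma$.

We always take $\gamma=2^{-\lambda}$ for an integer $\lambda$. A learner is given $k,d,T,\lambda$ and may be randomized. It is *efficient* if, on rational queries, it runs in time polynomial in these four numbers and the total bit length of the queries. By adding a clock, we may assume it outputs labels within this time on every input, realizable or not.

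A *polynomial regime* is a choice of positive integers $k(d),T(d),\lambda(d)$ that are at most $\mathrm{poly}(d)$, are computable in time $\mathrm{poly}(d)$, and satisfy
$$k\ge d^{\Omega(1)},\qquad \lambda\ge8\log(kd).$$

### 2.2 Intersections of Halfspaces

For $n\ge16$ and $s,W\ge1$, let $\mathcal C(n,s,W)$ be the class of sets $S\subseteq\{0,1\}^n$ defined by at most $s$ inequalities $\sum_iw_iu_i\ge\theta$, with integer coefficients and $\sum_i|w_i|\le W$. Put
$$M(n,s,W)=n\,s\,W^{\log n/\log\log n}.$$
PAC learning always means learning under an arbitrary distribution, with any hypothesis that can be evaluated within the stated time. We suppress polynomial dependence on the inverse error and the inverse failure probability.

**Assumption 2.1.** No algorithm PAC learns the classes $\mathcal C(n,s,W)$ in time $M(n,s,W)^{O(1)}$.

In the LWE problem [Reg09], one must distinguish uniform samples in $\mathbb Z_Q^{n+1}$ from samples $(a,\langle a,x\rangle+e\bmod Q)$, where $a$ is uniform and $x$ is a fixed random secret. The number of samples is limited only by the running time. For concreteness, $Q$ is a prime in $[n^2,2n^2]$ and $e$ is a rounded Gaussian of standard deviation $n$.

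**Proposition 2.2.** *If Assumption 2.1 is false, then all of the following hold.*

1. *$(\log n)$-juntas, and polynomial-size DNFs of polylogarithmic width, are PAC learnable in polynomial time.*
2. *All polynomial-size DNFs are PAC learnable in time $n^{O(\log n/\log\log n)}$.*
3. *LWE can be solved in time $n^{O(\log n/\log\log n)}$.*

The proof uses standard reductions and appears in Appendix A.

## 3 Amplifying the Distance to a Polyhedron

In this section we embed the Boolean cube into the unit ball so that every set in $\mathcal C(n,s,W)$ becomes a polyhedral cone, and every point outside the set lands very far from the cone. The embedding does not depend on the set, so a reduction can apply it to unlabelled examples.

**Theorem 3.1.** *Fix a rational $\varepsilon\in(0,1/2]$. For all $n,s,W$ there are integers $D\le N\le M(n,s,W)^{O(1)}$ and a map $\Phi:\{0,1\}^n\to B_D\cap\mathbb Q^D$, all computable in time $\mathrm{poly}(N)$, with the following property. For every nonempty $S\in\mathcal C(n,s,W)$ there is a set $\Gamma$ of at most $N$ unit vectors, defining the cone*
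$$K=\{x\in\mathbb R^D:\langle g,x\rangle\ge0\text{ for all }g\in\Gamma\},$$
*such that:*

1. *if $u\in S$, then $\langle g,\Phi(u)\rangle\ge1/N$ for all $g\in\Gamma$;*
2. *if $u\notin S$, then $\mathrm{dist}(\Phi(u),K)\ge1-2\varepsilon$.*

The obstacle is convexity. A point that barely violates an inequality can usually be repaired by mixing in a little of a point that satisfies it with room to spare. To prevent this, we impose each inequality many times, once conditioned on each possible symbol at each position of a codeword for $u$. Other strings share very few symbols with $u$, so they can repair very few of these copies. We do not have a small description of the convex hull of the code, but a few local inequalities turn out to be enough.

### 3.1 The Construction

Let $h=\lceil\sqrt{\log n}\,\rceil\ge2$, and let $\nu$ be the least even integer with $h^\nu\ge n$. Let $p$ be the least prime with
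$$p\ge(3W\nu h/\varepsilon)^2.$$
Put $X=\mathbb F_p^\nu$, and identify $[n]$ with a subset of the grid $\{0,\dots,h-1\}^\nu\subseteq X$. For $u\in\{0,1\}^n$, let $\hat u:X\to\mathbb F_p$ be the polynomial of degree less than $h$ in each variable that equals $u_i$ at each $i\in[n]$ and is zero on the rest of the grid.

Let $V=X\times\mathbb F_p$, and let $A(u)=\{(r,\hat u(r)):r\in X\}\subseteq V$ be the graph of $\hat u$. We work in dimension $D=|V|+|V|^2$. There is a *vertex coordinate* $z_v$ for each $v\in V$, and an *edge coordinate* $z_{v,v'}$ for each ordered pair. Define $z(u)\in\{0,1\}^D$ by
$$z_v(u)=\mathbf 1[v\in A(u)],\qquad z_{v,v'}(u)=\mathbf 1[v\in A(u),\ v'\notin A(u)].$$
For $z\in\mathbb R^D$, write $\bar z$ for its vertex part and $\sigma(z)=|V|^{-1}\sum_vz_v$ for the mean of its vertex coordinates. Note that $\sigma(z(u))=1/p$.

Now fix a nonempty $S\in\mathcal C(n,s,W)$. By negating variables with negative coefficients and discarding vacuous inequalities, we can write each inequality of $S$ as
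$$\sum_iw_i\,\mathbf 1[u_i\ne b_i]\ge\theta. \tag{1}$$
Here $b_i\in\{0,1\}$, the $w_i$ are nonnegative integers with sum at most $W$, and $\theta\in\{1,\dots,W\}$. Consider the following linear forms in $z$.

- **(F1)** $\;z_v-z_{v,v'}$, for all $v,v'\in V$.
- **(F2)** $\;z_{v,v'}+z_{v',v''}-z_{v,v''}$, for all $v,v',v''\in V$.
- **(F3)** $\;h\,\sigma(z)-\frac1p\sum_{r\in\ell}z_{(r,\psi(r)),\,(r',\psi(r'))}$, for every axis-parallel line $\ell\subseteq X$, every $r'\in\ell$, and every polynomial $\psi:\ell\to\mathbb F_p$ of degree less than $h$.
- **(F4)** $\;\sum_iw_i\,z_{v,(i,b_i)}-\theta z_v$, for every $v\in V$ and every inequality (1) of $S$.

Let $K_0$ be the cone of all $z$ such that $f(z)+\sigma(z)\ge0$ for every form $f$ in this list.

### 3.2 The Analysis

**Lemma 3.2.** *If $u\in S$, then $f(z(u))\ge0$ for every listed form $f$.*

*Proof.* For (F1) this is immediate. For (F2), suppose $v\in A(u)$ and $v''\notin A(u)$. Then one of the first two terms equals $1$, according to whether $v'\in A(u)$.

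For (F3), if $\psi$ is the restriction of $\hat u$ to $\ell$, then $(r',\psi(r'))\in A(u)$ and the sum vanishes. Otherwise the two polynomials agree on fewer than $h$ points of $\ell$, so the sum is less than $h$.

Finally, (F4) evaluates to $\mathbf 1[v\in A(u)]\cdot\big(\sum_iw_i\mathbf 1[u_i\ne b_i]-\theta\big)\ge0$. ∎

**Lemma 3.3.** *If $u\notin S$ and $z\in K_0$, then $\langle\bar z(u),\bar z\rangle\le\varepsilon\,\|\bar z(u)\|\,\|\bar z\|$.*

*Proof.* Put $\tau=|\sigma(z)|$, so that $f(z)\ge-\tau$ for every listed form. For $r,r'\in X$, write
$$v(r)=(r,\hat u(r)),\qquad E(r,r')=z_{v(r),v(r')}.$$
One can think of $E(r,r')$ as the mass that $z$ gives to agreeing with $\hat u$ at $r$ and disagreeing at $r'$.

Apply (F3) with $\psi=\hat u|_\ell$. For every axis-parallel line $\ell$ and every $r'\in\ell$, this gives
$$\mathbb E_{r\in\ell}\,E(r,r')\le(h+1)\tau. \tag{2}$$

Fix $i=(i_1,\dots,i_\nu)\in[n]$ and let $r$ be uniform in $X$. Define
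$$r^{(j)}=(r_1,\dots,r_j,i_{j+1},\dots,i_\nu),$$
so that $r^{(0)}=i$ and $r^{(\nu)}=r$. Using (F2) a total of $\nu-1$ times,
$$E(r,i)\le\sum_{j=1}^\nu E(r^{(j)},r^{(j-1)})+(\nu-1)\tau.$$
Conditioned on $r^{(j-1)}$, the point $r^{(j)}$ is uniform on the line through $r^{(j-1)}$ in direction $j$. So (2) bounds the expectation of each summand, and
$$\mathbb E_r\,E(r,i)\le\nu(h+2)\tau\le2\nu h\tau. \tag{3}$$

Now take an inequality (1) that $u$ violates, and let $I=\{i:u_i\ne b_i\}$. By integrality, $\theta-\sum_{i\in I}w_i\ge1$. The form (F4) at $v=v(r)$ gives
$$\theta z_{v(r)}\le\sum_iw_i\,z_{v(r),(i,b_i)}+\tau.$$
For $i\in I$, (F1) gives $z_{v(r),(i,b_i)}\le z_{v(r)}+\tau$. For $i\notin I$ we have $(i,b_i)=v(i)$, so this coordinate equals $E(r,i)$. Averaging over $r$ and using (3),
$$\Big(\theta-\sum_{i\in I}w_i\Big)\,\mathbb E_r\,z_{v(r)}\le2W\nu h\tau+\tau\le3W\nu h\tau.$$
The factor on the left is at least $1$ and the right side is nonnegative. Hence $\mathbb E_r\,z_{v(r)}\le3W\nu h\tau$.

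Finally, $\|\bar z(u)\|=\sqrt{|X|}$, and Cauchy–Schwarz gives $\tau\le\|\bar z\|/\sqrt{p|X|}$. Therefore
$$\langle\bar z(u),\bar z\rangle=|X|\cdot\mathbb E_r\,z_{v(r)}\le\frac{3W\nu h}{\sqrt p}\,\|\bar z(u)\|\,\|\bar z\|\le\varepsilon\,\|\bar z(u)\|\,\|\bar z\|.\qquad∎$$

It remains to shrink the edge coordinates, so that nearly all of the length of $z(u)$ lies in its vertex part.

*Proof of Theorem 3.1.* Let $\Lambda$ be the diagonal matrix that multiplies vertex coordinates by $(1-\varepsilon)/\sqrt{|X|}$ and edge coordinates by $\varepsilon/|V|$. It is rational because $\nu$ is even. Set
$$\Phi(u)=\Lambda z(u),\qquad K=\Lambda K_0,\qquad N=4s\,p^{3\nu+h+3}.$$
The vertex part of $\Phi(u)$ has length $1-\varepsilon$ and its edge part has length at most $\varepsilon$, so $\Phi(u)\in B_D$.

*Size.* The number of forms is at most $|V|^2+|V|^3+\nu p^{\nu+h}+s|V|\le N$, and also $D\le N$. We have $\log p=O(\log W+\log\log n)$ and $\nu+h=O(\log n/\log\log n)$. Thus $N\le M(n,s,W)^{O(1)}$.

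*Property 1.* Identify linear forms with their coefficient vectors, and let $\Gamma$ consist of the normalizations of the vectors $\Lambda^{-1}(f+\sigma)$. Each $f+\sigma$ has $\ell_1$ norm at most $\max\{4,h+2,2W+1\}\le p$. Hence
$$\|\Lambda^{-1}(f+\sigma)\|\le p|V|/\varepsilon\le p^2|V|.$$
For $u\in S$, Lemma 3.2 gives $(f+\sigma)(z(u))\ge1/p$. So these vectors are nonzero, and $\langle g,\Phi(u)\rangle\ge1/(p^3|V|)\ge1/N$ for all $g\in\Gamma$.

*Property 2.* Let $u\notin S$ and $x\in K$. By Lemma 3.3, the vertex part of $x$ is either zero or makes an angle of cosine at most $\varepsilon$ with the vertex part of $\Phi(u)$. The vertex parts alone are therefore at distance at least $(1-\varepsilon)\sqrt{1-\varepsilon^2}\ge1-2\varepsilon$. ∎

## 4 Learning Nearest Neighbor Partitions: Lower Bound

We now prove the following unconditional reduction.

**Theorem 4.1.** *Fix $\delta,\alpha\in(0,1)$ and a polynomial regime. Suppose that, for all sufficiently large $d$, an efficient learner $\mathcal A$ has expected total loss at most*
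$$(1-\delta)\min\{T,\ k^{1-\alpha}d\lambda\}$$
*on every instance with margin $2^{-\lambda}$. Then Assumption 2.1 is false.*

Throughout this section, $m=\lceil7/\delta\rceil$ and $\varepsilon=1/m$. Each round will offer a choice among $m$ candidate labels.

### 4.1 Making Every Label Sequence Realizable

The first ingredient is a multiclass version of the binary search lower bound for thresholds [Lit88]. Given positive integers $G,J,L$ and $T_0\le GJL$, let $(a_t,i_t,l_t)$ be the $t$-th element of $[G]\times[J]\times[L]$ in lexicographic order. The candidates in round $t$ will be the pairs $(a_t,j)$ with $j\in[m]$. Put
$$B=4mG^2J,\qquad\gamma_0=\frac{4^{-L}}{2B^2}.$$

**Lemma 4.2.** *For every sequence $j_1,\dots,j_{T_0}\in[m]$ there are distinct unit vectors $\beta_{a,j}\in\mathbb R^{m+J+3}$, indexed by $[G]\times[m]$, and rational vectors $\xi_t\in B_{m+J+3}$, such that:*

1. *$\xi_t$ depends only on $j_1,\dots,j_{t-1}$, and is computable in time $\mathrm{poly}(G,J,L)$;*
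2. *$\langle\xi_t,\beta_{a_t,j_t}\rangle$ is at least $\gamma_0$, and it exceeds every other $\langle\xi_t,\beta_{a,j}\rangle$ by at least $\gamma_0$.*

*Proof.* Let $\phi(a,j,i)\in[0,1/3]$ be the sum of $4^{-l_t}$ over all rounds with $(a_t,j_t,i_t)=(a,j,i)$. Let $\phi_t(a,j,i)$ be the same sum over the rounds before $t$. Define
$$\beta_{a,j}=\tfrac1B\Big(2a,\ -a^2,\ e_j,\ \big(\phi(a,j,i)\big)_{i\in[J]},\ *\Big),$$
$$\xi_t=\tfrac1B\Big(a_t,\ 1,\ \big(-\phi_t(a_t,j,i_t)\big)_{j\in[m]},\ e_{i_t},\ 0\Big).$$
With $*=0$, both vectors have norm at most $1$. We choose $*$ to make $\beta_{a,j}$ a unit vector. Distinctness and property 1 are clear. For property 2, we compute
$$B^2\langle\xi_t,\beta_{a,j}\rangle=a_t^2-(a-a_t)^2+\phi(a,j,i_t)-\phi_t(a_t,j,i_t).$$
For $(a,j)=(a_t,j_t)$ this is at least $a_t^2+4^{-l_t}$. For $a=a_t$ and $j\ne j_t$, only levels above $l_t$ contribute to the difference, so it is at most $a_t^2+4^{-l_t}/3$. For $a\ne a_t$ it is at most $a_t^2-2/3$. ∎

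### 4.2 From Cones to Centers

Next we confine the region of each candidate $(a,j)$ to a cone from Theorem 3.1. We use the standard device of reflecting a center in the desired facets (see, e.g., [GuK19]). The reflected centers have regions of their own, which may come close to the queries. We therefore hide them among many *decoys*, whose regions are far from every query.

Let $S_1,\dots,S_m$ be nonempty sets in a common class $\mathcal C(n',s,W)$. Theorem 3.1 provides $\Phi,D,N$, together with normals $\Gamma_j$ and a cone $K_j$ for each $S_j$. Suppose that
$$k\ge4m^2N,\qquad d\ge2(N+m+5),\qquad\lambda\ge8\log(kd), \tag{4}$$
and set
$$G=\Big\lfloor\frac{k}{4m^2N}\Big\rfloor,\qquad J=d-D-m-5,\qquad L=\lfloor\lambda/4\rfloor.$$
We split $\mathbb R^d$ into three blocks as $\mathbb R^D\times\mathbb R^{m+J+3}\times\mathbb R^2$.

**Lemma 4.3.** *Let $T_0\le GJL$. For each $t\le T_0$, let $U_t$ be a string that lies in $S_{j_t}$ and in no other $S_j$. With $\xi_t$ from Lemma 4.2, define*
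$$q_t=\big((1-\varepsilon)\Phi(U_t),\ \varepsilon\xi_t,\ 0\big)\in B_d. \tag{5}$$
*Then there are $k$ distinct unit centers, including main centers $c_{a,j}$ for $(a,j)\in[G]\times[m]$ and at least $(1-\varepsilon)k$ decoys, such that for every $t$:*

1. *$q_t$ lies in the region of $c_{a_t,j_t}$, with margin $2^{-\lambda}$;*
2. *$q_t$ is at distance at least $1-4\varepsilon$ from the region of every other main center and of every decoy.*

*Proof.* Let $\eta=\varepsilon\gamma_0/8$ and $\kappa=\eta/D$. For each $j$, choose any $U\in S_j$ and let $o_j=\eta\,\Phi(U)/\|\Phi(U)\|$. Then $\|o_j\|=\eta$, and $\langle g,o_j\rangle\ge\eta/N$ for all $g\in\Gamma_j$. Fix a unit vector $\omega_0\in\mathbb R^2$. We use four kinds of centers.

- *Main centers:* $c_{a,j}=\big(o_j,\ \sqrt{1-\eta^2}\,\beta_{a,j},\ 0\big)$.
- *Mirrors of $c_{a,j}$:* $\big(o_j-2\langle g,o_j\rangle g,\ \sqrt{1-\eta^2}\,\beta_{a,j},\ 0\big)$, for $g\in\Gamma_j$.
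- *Fence centers:* $\big(\pm\kappa e_i,\ 0,\ \sqrt{1-\kappa^2}\,\omega_0\big)$, for $i\in[D]$.
- *Decoys:* $(0,0,\omega)$, for distinct unit vectors $\omega$ with $\|\omega-\omega_0\|\le\kappa^2$.

These are distinct unit vectors. The first three kinds number at most $Gm(N+1)+2D\le4GmN\le\varepsilon k$. We add decoys until there are $k$ centers.

*Property 1.* We compare the score of $c_{a_t,j_t}$ at $q_t$ with every other score.

- It exceeds the score of its own mirror in $g$ by $2(1-\varepsilon)\langle g,o_{j_t}\rangle\langle g,\Phi(U_t)\rangle\ge\eta/N^2$, because $U_t\in S_{j_t}$.
- Against another main center, or a mirror of one, the second block gives it a lead of at least $\varepsilon\gamma_0/2=4\eta$. The first block changes this lead by at most $2\eta$.
- Its own score is at least $4\eta-\eta=3\eta$, while fence centers and decoys score at most $\kappa\le\eta$.

The margin is therefore at least
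$$\frac{\eta}{N^2}=\frac{4^{-L}}{256\,m^3G^4J^2N^2}\ge\frac{2^{-\lambda/2}}{k^4d^2}\ge2^{-\lambda},$$
where we used $4m^2NG\le k$ and then $\lambda\ge8\log(kd)$.

*Property 2.* Let $(x,x',x'')$ lie in the region of $c_{a,j}$. Comparing $c_{a,j}$ with its mirrors gives $\langle g,x\rangle\ge0$ for all $g\in\Gamma_j$, so $x\in K_j$. If $j\ne j_t$, then $U_t\notin S_j$. Since $K_j$ is a cone, the first block of $q_t$ is then at distance at least $(1-\varepsilon)(1-2\varepsilon)\ge1-3\varepsilon$ from $x$. Taking $x=0$ also shows that the first block of $q_t$ has length at least $1-3\varepsilon$.

Now let $(x,x',x'')$ lie in the region of a decoy $(0,0,\omega)$. Comparing with the fence centers gives
$$\kappa|x_i|\le\big\langle\omega-\sqrt{1-\kappa^2}\,\omega_0,\ x''\big\rangle\le2\kappa^2\|x''\|\qquad\text{for all }i\in[D].$$
Hence $\|x\|\le2\kappa\sqrt D\,\|x''\|\le\varepsilon\|x''\|$. If $\|x''\|\ge1$, the third block puts this point at distance at least $1$ from $q_t$. Otherwise $\|x\|\le\varepsilon$, and the first block puts it at distance at least $1-4\varepsilon$.

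Here and below, "other main center" in property 2 means a main center of another *type*, that is, $c_{a,j}$ with $j\ne j_t$. Main centers of type $j_t$ share the cone $K_{j_t}$, and we make no claim about them. ∎

### 4.3 Reducing from PAC Learning

*Proof of Theorem 4.1.* We are given labelled examples of an unknown $S\in\mathcal C(n,s,W)$ from a distribution $\mathcal D$. We will build a weak learner. By boosting [Sch90, Fre95], an algorithm that achieves accuracy $1/2+\Omega(1)$ with probability $3/4$ under every distribution yields a PAC learner with polynomial overhead.

Suppose for now that $|\mathcal D(S)-1/2|\le\varepsilon/8$. Then we can sample the conditional distributions $\mathcal D^+$ and $\mathcal D^-$ of positive and negative examples by rejection.

*Parameters.* For $j\in[m]$, let
$$S_j=\{(u^1,\dots,u^m)\in\{0,1\}^{mn}:u^j\in S\}\in\mathcal C(mn,s,W).$$
Since $m$ is a constant, Theorem 3.1 gives $N\le M(n,s,W)^{O(1)}$ for this class. Take $d=N^C$, where the constant $C$ is large enough that the guarantee of $\mathcal A$ applies, (4) holds, and $k^\alpha\ge128m^2N$. Then
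$$GJL\ge\frac{k}{8m^2N}\cdot\frac d2\cdot\frac\lambda8\ge k^{1-\alpha}d\lambda.$$
Let $T_0=\min\{T,GJL\}$. By hypothesis, $\mathcal A$ has expected loss at most $(1-\delta)T_0$ on every instance with margin $2^{-\lambda}$.

*A random instance.* Independently for each $t\le T_0$, draw $j_t$ uniformly from $[m]$. Form $U_t$ by drawing block $j_t$ from $\mathcal D^+$ and the other blocks from $\mathcal D^-$, all independently. Use the queries (5) and the centers of Lemma 4.3. If $T_0<T$, fill the remaining rounds by repeating the last query.

Give the main centers fixed names in $[k]$, which we identify with the pairs $(a,j)$. Assign the remaining names to the remaining centers by a uniformly random bijection. Every outcome is an instance with margin $2^{-\lambda}$. The queries and true labels can be computed in time $\mathrm{poly}(d)$ without knowing $S$ or the centers, and they do not depend on the bijection.

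*The learner guesses the type.* Say that $\mathcal A$ *succeeds* in round $t$ if it predicts a main label of type $j_t$. Let $\pi$ be its success probability in a uniformly random round $t\le T_0$.

A main label of another type costs at least $1-4\varepsilon$. Any name that is not a main label belongs to a decoy with probability at least $1-\varepsilon$, because the prediction is independent of the bijection. So a failure costs at least $(1-\varepsilon)(1-4\varepsilon)\ge1-5\varepsilon$ in conditional expectation. It follows that
$$1-\delta\ge(1-\pi)(1-5\varepsilon)\ge1-\pi-5\varepsilon,$$
and hence $\pi\ge\delta-5\varepsilon\ge2\varepsilon$.

*A test for membership.* Given $u\in\{0,1\}^n$, choose $t\le T_0$ uniformly. Simulate the interaction up to the prediction in round $t$, but put $u$ in block $j_t$ of $U_t$. Accept if $\mathcal A$ succeeds in round $t$.

If $u\sim\mathcal D^+$, the simulation has exactly the distribution above, so the test accepts with probability $\pi\ge2\varepsilon$. If $u\sim\mathcal D^-$, all blocks of $U_t$ are independent draws from $\mathcal D^-$. Moreover, $\xi_t$ depends only on $j_1,\dots,j_{t-1}$. Everything $\mathcal A$ has seen is then independent of $j_t$, so the test accepts with probability at most $1/m=\varepsilon$.

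*The weak learner.* Fixing all randomness of the test other than $u$ gives a deterministic hypothesis $H$ that can be evaluated in time $\mathrm{poly}(d)$. The quantity
$$\Pr_{u\sim\mathcal D^+}[H(u)=1]-\Pr_{u\sim\mathcal D^-}[H(u)=1]$$
is at most $1$ and has mean at least $\varepsilon$. So it is at least $\varepsilon/2$ with probability at least $\varepsilon/2$. In that event, $H$ has accuracy at least $1/2+\varepsilon/4-\varepsilon/8$ under $\mathcal D$.

If instead $|\mathcal D(S)-1/2|>\varepsilon/8$, a constant hypothesis has accuracy at least $1/2+\varepsilon/8$. The weak learner therefore draws $O(1/\varepsilon)$ hypotheses $H$, abandoning any draw whose rejection sampling exceeds a suitable polynomial time limit. It adds the two constant hypotheses and returns the best candidate on a fresh sample. With probability at least $3/4$, its accuracy is at least $1/2+\varepsilon/16$. It runs in time $\mathrm{poly}(d)=M(n,s,W)^{O(1)}$. ∎

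**Corollary 4.4.** *Suppose Assumption 2.1 holds. Fix $\delta,\alpha\in(0,1)$ and an efficient learner.*

*(a) If $k=d$ and $T=d^c$ for a fixed integer $c\ge1$, then for infinitely many $d$ some instance forces expected loss more than $(1-\delta)T$.*

*(b) In every polynomial regime, for infinitely many $d$ some instance with margin $2^{-\lambda}$ forces expected loss more than $(1-\delta)\min\{T,k^{1-\alpha}d\lambda\}$.*

*Proof.* Part (b) is the contrapositive of Theorem 4.1. For part (a), take $\lambda=T+\lceil8\log(kd)\rceil$. ∎

**Remark.** The reduction uses $\mathcal A$ as a black box. If LWE has no quasi-polynomial-time algorithm, the same lower bounds therefore hold for quasi-polynomial-time learners. They also hold when regions are intersected with $B_d$, since this can only increase the loss.

## 5 Learning with Centroids: Matching Upper Bounds

Both thresholds come from one fact about the running mean of points in the unit ball.

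**Lemma 5.1.** *Let $x_1,\dots,x_n\in B_d$, and let $\mu_j$ be the mean of the first $j$ points. Then*
$$\sum_{j=2}^n\|x_j-\mu_{j-1}\|\le n+\tfrac12\ln n.$$

*Proof.* Put $r_j=\|x_j-\mu_{j-1}\|$. The update formula for the sample variance gives
$$\sum_{j=2}^n\frac{j-1}{j}\,r_j^2=\sum_{j=1}^n\|x_j-\mu_n\|^2\le n.$$
By AM–GM, $2r_j\le\frac{j-1}{j}r_j^2+\frac{j}{j-1}$. Sum over $j$ and use $\sum_{j=2}^n\frac j{j-1}\le n+\ln n$. ∎

The *nearest-centroid rule* stores the mean of the past queries of each label seen so far, and predicts the label with the closest mean. Its first prediction is arbitrary.

**Theorem 5.2.** *The nearest-centroid rule has total distance loss at most $T+k(2+\frac12\ln T)$.*

*Proof.* The first appearance of each label costs at most $2$. Consider any other round. By convexity, each stored mean lies in the region of its label. The loss is thus at most the distance from $q_t$ to the closest mean, which is at most its distance to the mean of label $y_t$. Apply Lemma 5.1 to each label and add. ∎

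**Theorem 5.3.** *Fix $\delta\in(0,1)$. Polyhedra with at most $k$ facets in $\mathbb R^d$ are PAC learnable in polynomial time with Euclidean margin $1+\delta$. Under Assumption 2.1, they are not PAC learnable in time $\mathrm{poly}(k,d)$ with Euclidean margin $1-\delta$.*

*Proof.* For the first claim we give an online algorithm. It stores the positive examples on which it has erred. It predicts positive exactly when this set is nonempty and the query is at distance less than $1+\delta$ from its mean.

The mean lies in the polyhedron, so the algorithm never errs on a negative example. After $n$ mistakes, Lemma 5.1 gives $(1+\delta)(n-1)\le n+\frac12\ln n$. Hence $n=O(\delta^{-1}\log(2/\delta))$. An efficient algorithm with a polynomial mistake bound yields an efficient PAC learner [Lit89].

For the second claim, apply Theorem 3.1 with $2\varepsilon\le\delta$. For any nonempty $S\in\mathcal C(n,s,W)$, the map $\Phi$ turns examples of $S$ into examples of $K$ with Euclidean margin $1-\delta$. The cone $K$ has at most $N$ facets and lies in dimension at most $N$. A polynomial-time learner would therefore learn $S$ in time $M(n,s,W)^{O(1)}$. The empty set is handled by returning the constant hypothesis when a preliminary sample contains no positive example. ∎

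## A Omitted Proof from Section 2

*Proof of Proposition 2.2.* A clause of width $w$ is an inequality of weight $w$. The complement of a DNF with $s$ terms of width $w$ therefore lies in $\mathcal C(n,s,w)$. Since $(\log n)^{\log n/\log\log n}=n$, the quantity $M(n,s,w)$ is polynomial when $s$ is polynomial and $w$ is polylogarithmic. A $(\log n)$-junta is a DNF with at most $n$ terms of width at most $\log n$. This proves part 1, and taking $w=n$ proves part 2.

For part 3 we use the quadratic lifting of [KS09]. Given a sample $(a,b)$, draw a uniform bit $\zeta$ and put $b'=b+\zeta\lfloor Q/2\rfloor\bmod Q$. Form an example that lists the bits of $(a,b')$ and all their pairwise products. Label it positive when $\zeta=0$.

Suppose the samples come from LWE with secret $x$. Let $Z=b'-\langle a,x\rangle$, computed over the integers, so that $|Z|\le2nQ^2$. Except with probability $2^{-\Omega(n^2)}$ per sample, the noise has magnitude at most $Q/8$. In that case the example is positive exactly when $Z$ is within $Q/4$ of a multiple of $Q$. Equivalently,
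$$(Z-j)^2\ge1\quad\text{for every integer }j\text{ with }|j|\le2nQ^2\text{ and }\mathrm{dist}(j,Q\mathbb Z)>Q/4.$$
These are $\mathrm{poly}(n)$ inequalities. Each is linear in the coordinates of the example, with integer weights of total size $\mathrm{poly}(n)$.

If Assumption 2.1 is false, we can thus predict $\zeta$ on a fresh example with probability at least $0.9$, in time $n^{O(\log n/\log\log n)}$. If the samples are uniform, $\zeta$ is independent of the example, and any prediction succeeds with probability $1/2$. This distinguishes the two cases. ∎

## B Learning Without a Time Limit

This appendix confirms that the barrier in Theorem 1.1 is computational. The weight update is that of [JLB+25], run at all scales at once in the manner of [Dew26]. We have not tried to optimize the bound.

**Proposition B.1.** *For $k\ge2$, there is a deterministic learner with total distance loss $O(kd^2\log(kd))$ on every instance, for every $T$.*

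*Proof.* For each $j\ge0$, tile $[-1,1]^d$ by $\lceil2^{j+1}\sqrt d\,\rceil^d$ closed cubes of diameter at most $2^{-j}$. Assign each point to one cube containing it. The *scale-$j$ pattern* of a partition is the table recording which regions meet which cubes. Let $N_j$ be the number of possible patterns.

We first bound $N_j$. The intersection of a region with a cube is a bounded system $Ax\le b$ of fewer than $k+2d$ inequalities, so it is nonempty exactly when it has a vertex. By Cramer's rule, this is determined by the signs of the $d\times d$ minors of $A$ and the $(d+1)\times(d+1)$ minors of $[A\mid b]$. These are at most $2(k+2d)^{d+1}$ polynomials of degree at most $d+2$ in the $kd$ coordinates of the centers.

Any $P$ real polynomials of degree at most $\Delta$ in $v$ variables take at most $(CP\Delta)^v$ sign patterns, for an absolute constant $C$ [War68, PR93]. Applying this to all labels and all cubes together gives
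$$\log N_j=O\big(kd^2(j+\log(kd))\big).$$

Create one expert for each scale $j$ and each scale-$j$ pattern, with initial weight $2^{-j-1}/N_j$. The weights sum to $1$. An expert *accepts* label $i$ at $q$ if its table says that $R_i$ meets the cube of $q$. The learner predicts the label $I_t$ with the largest accepting weight. After seeing $y_t$, it deletes the experts that reject $y_t$, and doubles the weight of those that accept $y_t$ but reject $I_t$.

By the choice of $I_t$, the weight accepting $y_t$ but not $I_t$ is at most the weight accepting $I_t$ but not $y_t$. The latter is deleted, so the total weight never increases.

The expert holding the true scale-$j$ pattern is never deleted. It is doubled whenever $\mathrm{dist}(q_t,R_{I_t})>2^{-j}$, so there are at most $j+1+\log N_j$ such rounds. Every nonzero loss lies in $(2^{-j},2^{1-j}]$ for some $j\ge0$. The total loss is therefore at most
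$$\sum_{j\ge0}2^{1-j}\,(j+1+\log N_j)=O\big(kd^2\log(kd)\big).\qquad∎$$
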